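# When Can a Correction Be Trusted? Descent Directions from Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does it take to find, with high confidence, a direction that lowers a loss? For Gaussian gradient noise the answer does not depend on the dimension, which is why harmful updates have been called easy to correct. Measured gradients, however, are heavy-tailed. We determine the minimax failure probability, up to constant factors in the exponent, for i.i.d. gradients whose noise has a bounded moment of order $q\in(1,2]$ and whose mean is small relative to the noise.

Under finite variance, let $s$ be the signal-to-noise ratio of the sample and $d$ the effective rank of the noise. For $1\le s\le cd^{1/3}$, no estimator improves on Chebyshev's bound $1/s$ by more than a constant factor. For all $s$ above a constant, the optimal failure probability is
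$$\exp\Big(-\Theta\big(\log s+\sqrt{(s^3/d)\log(1+d/s)}\big)\Big).$$
Exponential reliability thus begins near $s=d^{1/3}$. This is below the level $d^{1/2}$ needed by per-example norm clipping, or by any test of whether the gradient is nonzero. For general $q$ the threshold is $d^{q/(4q-2)}$. Above the threshold, the optimal exponent and the optimal order of alignment are attained together by deleting the blocks of examples that disagree most with held-out data.

## 1 Introduction

Many methods protect a capability during adaptation by moving along an estimate $\widehat G$ of the gradient $G$ of a protected loss (Lopez-Paz & Ranzato, 2017; Chaudhry et al., 2019). To first order, the correction helps exactly when $\langle\widehat G,G\rangle>0$. Anonymous (2027) observed that this asks far less than estimating $G$. Write $\sigma^2$ for the largest directional variance of a per-example gradient, and $s=N\|G\|^2/\sigma^2$ for the signal-to-noise ratio of $N$ examples. Their Theorem 5 shows that the sample mean fails with probability at most $e^{-s/2}$ for Gaussian gradients and at most $1/s$ in general, in any dimension.

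The two bounds have very different consequences. If none of $T$ corrections may fail, the first asks for $s\approx\log T$ and the second for $s\approx T$. The same work measures a median excess kurtosis of 142 in its gradient projections, so the Gaussian bound cannot be taken for granted. Robust mean estimators restore exponential confidence, but their error bounds fall below $\|G\|$ only when $s$ exceeds the effective rank $d$ of the noise. Small reference sets are of interest precisely when $s\ll d$. We ask what any estimator can achieve there.

Our results concern i.i.d. gradients at a fixed state, with a bounded moment of order $q\in(1,2]$ and a mean that is small relative to the noise.

- **Optimal reliability.** We find the minimax failure probability up to constants in the exponent, in every dimension and for every $s$ above a constant. Under finite variance, Chebyshev's bound is optimal up to a constant factor until $s\approx d^{1/3}$, so high-confidence correction is not dimension-free (Section 3).
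- **Correction without detection.** For each $q$ there is a polynomial range of sample sizes in which a descent direction is found with exponentially small failure probability, while no test can tell that $G\neq0$. Rules that weight examples by their norms fail with polynomially large probability in this range (Section 3.2).
- **An optimal estimator.** Above the threshold, agreement trimming attains the optimal exponent and a cosine with $G$ of optimal order (Section 4).

## 2 Related Work

Lugosi & Mendelson (2019) estimate a mean under finite variance with error $O(\sigma\sqrt{(d+\log(1/\delta))/N})$ at confidence $1-\delta$. Later work treats computation (Hopkins, 2020), infinite variance (Cherapanamjeri et al., 2022), direction-dependent accuracy (Lugosi & Mendelson, 2020), and $\ell_p$ norms (Aden-Ali et al., 2026). We work where the Euclidean error of every estimator can be as large as $\|G\|$. Analyses of clipped gradient methods (Gorbunov et al., 2020; Cutkosky & Mehta, 2021) control the outcome of many steps, whereas we study the reliability of one direction.

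The closest technical work is on robust Gaussian mean testing. Against adaptive corruption of a fraction $\varepsilon$ of the sample, Canonne et al. (2023) obtain sample complexity $\widetilde\Theta(\sqrt d/\|G\|^2+d\varepsilon^2/\|G\|^4)$, with an algorithm that filters by the spectrum and row sums of the Gram matrix. For $\varepsilon=k/N$, their second term has the cube-root scaling found here. With few outliers it is hidden by the cost $\sqrt d$ of testing. Our problem has no adversary, and our estimator works below that cost.

Several ingredients are borrowed. The spectral filter and its analysis follow Depersin & Lecué (2022) and Diakonikolas et al. (2020). Scoring gradients against a validation gradient is used in Byzantine-tolerant training (Xie et al., 2020). An unobserved rare atom is the standard obstruction in scalar mean estimation (Devroye et al., 2016). Our lower bound points that atom against a subset of the observed examples, which the estimator cannot identify.

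## 3 Understanding the Reliability of a Correction

This section states the optimal failure probability and compares it with what detection and clipping allow. Proofs are in Appendix A.

**Problem setup.** At a fixed state $\theta$ we observe i.i.d. per-example gradients $X_1,\dots,X_N\in\mathbb R^p$ with mean $G=\nabla\mathcal L(\theta)$. Fix $q\in(1,2]$, an integer $1\le d\le p$, and $0<g\le\sigma/20$. Let $\mathcal P$ be the class of laws satisfying
$$\|G\|\ge g,\qquad \sup_{\|v\|=1}\mathbb E|\langle X-G,v\rangle|^q\le\sigma^q,\qquad \mathbb E\|X-G\|^q\le(\sigma\sqrt d)^q. \tag{1}$$
For $q=2$ the noise conditions say that the covariance satisfies $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le d\sigma^2$. Every such law arises from the linear losses $\ell(X;\theta)=\langle X,\theta\rangle$.

An estimator $\widehat G$ is any measurable, possibly randomized function of the sample. It may know $q,d,g,\sigma$. It *fails* if $\langle\widehat G,G\rangle\le0$, and we study
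$$\delta^*=\inf_{\widehat G}\sup_{P\in\mathcal P}\Pr\big[\langle\widehat G,G\rangle\le0\big].$$
Put
$$a=1-\frac1q,\qquad s=N\Big(\frac g\sigma\Big)^{1/a},\qquad \Psi(s,d)=s\Big(\frac sd\log\Big(1+\frac ds\Big)\Big)^{1/(1+2a)}. \tag{2}$$
Positive constants $c,C,s_0$ depend only on $q$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

**Theorem 1 (Optimal reliability).** *For $s\ge s_0$,*
$$\exp\big(-C[\log s+\Psi(s,d)]\big)\le\delta^*\le\exp\big(-c[\log s+\Psi(s,d)]\big).$$

*Remark 1.* There are three regimes. For $s\le d^{q/(4q-2)}$, the optimal failure probability is polynomial in $s$. Above this threshold, $\Psi$ grows as a power of $s$. For $s\ge d$ we have $\Psi\asymp s$, the Gaussian exponent. The threshold is $d^{1/3}$ under finite variance and approaches $d^{1/2}$ as $q\downarrow1$.

### 3.1 The Cost of Confidence

Theorem 1 leaves the power of $s$ in the first regime unspecified. Under finite variance we can identify it.

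**Q1: Can any estimator improve on Chebyshev's bound?**

**Theorem 2 (Optimality of the sample mean).** *Let $q=2$ and $1\le s\le cd^{1/3}$. Then $c/s\le\delta^*\le1/s$, and the sample mean satisfies the upper bound.*

**Corollary 3 (Size of the reference set).** *Let $q=2$, let $\delta$ be below a universal constant, and put $L=\log(1/\delta)$. The least $N$ with $\delta^*\le\delta$ satisfies*
$$\frac{Ng^2}{\sigma^2}\asymp\begin{cases}1/\delta,&\delta\ge d^{-1/3},\\[1mm] L+\Big(\dfrac{dL^2}{\log(2+d/L)}\Big)^{1/3},&\delta\le d^{-C}.\end{cases}$$

*Remark 2.* Between the two ranges, monotonicity places the answer between constant multiples of $d^{1/3}$ and $(d\log d)^{1/3}$. For comparison, deciding whether a fixed proposal with cosine $\rho$ is harmful needs $s\asymp L/\rho^2$. The median of means achieves this, and Anonymous (2027, Theorem 5) gives the lower bound. Hence, for $\delta\le d^{-C}$ and $L\le d$, finding a beneficial correction is the cheaper task when $\rho^2\ll(L\log(2+d/L)/d)^{1/3}$. It is the more expensive task when the inequality is reversed.

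### 3.2 Correction Without Detection

The usual way to raise confidence is to generate candidates and validate them. This suggests that a reliable direction might be unavailable until the gradient itself can be detected.

**Q2: Must a gradient be detectable before it can be followed reliably?**

**Proposition 4 (Limits of testing, clipping and alignment).** *Let $s\ge1$.*

*(i) There is a mean-zero law obeying the two noise bounds in Eq. (1) with the following property. Any test that rejects it with probability $\alpha$ has power at most $\alpha+Cs/\sqrt d$ against some $P\in\mathcal P$.*

*(ii) If $s\le c\sqrt d$, every estimator $\sum_iw_iX_i$ whose weights depend only on $\|X_1\|,\dots,\|X_N\|$ fails with probability at least $c/s^2$ for some $P\in\mathcal P$.*

*(iii) Every estimator has $\mathbb E\cos^2\angle(\widehat G,G)\le Cs/(s+d)$ for some $P\in\mathcal P$, where the cosine is zero if $\widehat G=0$.*

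*Remark 3.* Parts (i) and (iii) adapt classical Gaussian calculations (Ingster & Suslina, 2003). Since $q/(4q-2)<1/2$, they combine with Theorem 1 to answer Q2 in the negative for every $q\in(1,2]$. For example, take $q=2$, $s=d^{2/5}$ and $d$ large. A descent direction can then be found with failure probability $\exp(-cd^{1/10})$. In the worst case, every test has advantage $O(d^{-1/10})$, and per-example clipping or normalization fails with probability $\Omega(d^{-4/5})$.

## 4 Agreement Trimming

The estimator below recognizes the few blocks that could overturn the sign of the average, even when it cannot recognize the signal in the others.

### 4.1 The Estimator

Choose integers $n$ and $1\le k\le n/10$, and put $m=\lceil3k\log(en/k)\rceil$, so that $m\le n$. Write $Y_J=\sum_{i\in J}Y_i$.

1. **Average.** From disjoint examples, form $n$ block means $Y_i$ of size $\lfloor N/(2n)\rfloor$ and $m$ held-out block means $Z_j$ of size $\lfloor N/(2m)\rfloor$.
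2. **Filter.** Minimize the operator norm $\|\sum_iw_iY_iY_i^\top\|$ over $w\in[0,1]^n$ with $\sum_iw_i\ge0.9n$. Keep $I=\{i:w_i\ge1/2\}$.
3. **Trim.** Among the $k$-subsets $J\subseteq I$, let $\widehat J$ minimize $\operatorname{median}_j\langle Y_J,Z_j\rangle$.
4. **Return** the direction $\widehat G=Y_{I\setminus\widehat J}$.

**Theorem 5 (Reliability and alignment).** *There is $c_1>0$, depending only on $q$, such that the following hold for every $P\in\mathcal P$.*

*(i) Suppose that*
$$n\le c_1s,\qquad k(n+d)(m/s)^{2a}\le c_1n^2. \tag{3}$$
*With probability at least $1-3\exp(-ck\log(en/k))$,*
$$\cos\angle(\widehat G,G)\ge c\big[1+(d/n)(n/s)^{2a}\big]^{-1/2}.$$

*(ii) If $s\ge s_0$ and $\Psi(s,d)\ge C\log s$, then $n$ and $k$ can be chosen from $s,d,q$ so that, with probability at least $1-3e^{-c\Psi(s,d)}$,*
$$\cos\angle(\widehat G,G)\ge\gamma:=c\sqrt{s/(s+d)}.$$
*Step 3 then examines at most $e^{C\Psi(s,d)}$ sets.*

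*Remark 4.* To see the cube root, take $q=2$, $\|G\|=1$ and $n\asymp s\le d$. A typical block has inner product about one with $G$ and norm $O(\sqrt d)$. To overturn the sum by itself, a block needs inner product of order $-s$. Held-out data measure this inner product with error of order $\sqrt{d/s}$, so they expose the block once $s\gg d^{1/3}$. Its norm need not be unusual until $s\gg d^{1/2}$.

*Remark 5.* By Proposition 4(iii), $\gamma$ has the optimal order. Step 2 is a semidefinite program, and Step 3 takes time polynomial in the input size and the inverse failure probability. One can instead delete the $k$ blocks with the lowest individual median scores. This version runs in polynomial time and satisfies part (i) with the factor $k$ in Eq. (3) replaced by $k^2$.

### 4.2 Removing Harm from a Proposal

Finding a descent direction is sufficient for repairing a nearly orthogonal proposal. In the worst case it is also necessary, unless the proposal is discarded.

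**Corollary 6 (Harm removal).**

*(i) In the setting of Theorem 5(ii), let $0<\rho\le\gamma/4$. On the event given there, for every proposal with $\langle G,\Delta\rangle\le\rho\|G\|\|\Delta\|$, the update*
$$U=\Delta-\frac{2\rho\|\Delta\|}{\gamma}\,\frac{\widehat G}{\|\widehat G\|}$$
*satisfies $\langle U,\Delta\rangle\ge\|\Delta\|^2/2$ and $\langle G,U\rangle\le-\rho g\|\Delta\|$. If $\nabla\mathcal L$ is $\beta$-Lipschitz and $\|\Delta\|\le\rho g/(2\beta)$, then $\mathcal L(\theta+U)\le\mathcal L(\theta)$.*

*(ii) Let $p>d$ and $\rho>0$, and fix $\Delta\ne0$. Consider any procedure that must return $U$ with $\langle U,\Delta\rangle>0$ and $\langle G,U\rangle\le0$. Its worst-case failure probability over laws in $\mathcal P$ with $0<\cos\angle(G,\Delta)\le\rho$ obeys the lower bounds of Theorems 1 and 2, under their respective assumptions.*

*Remark 6.* Part (i) holds for all proposals at once, including those computed from the reference set. In part (ii) the procedure already knows that the proposal is harmful, so the whole cost comes from correction.

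## 5 Conclusion

Under heavy tails, a reliable correction has a dimension-dependent price. For finite variance it grows as the cube root of the effective rank, which remains polynomially below the price of detecting the gradient.

The results are worst-case statements at one model state, and they do not address stale gradients. They assume $g\le\sigma/20$. The optimal tuning uses $s$, $d$ and $q$, the constants are not optimized, and we report no experiments. We leave open whether the optimal exponent can be attained in time polynomial in the input size and $\log(1/\delta)$.

## A Proofs

Let $h(t)=\log(1+t)/t$. This function is decreasing, lies in $[1/(1+t),1]$, and satisfies $h(t/\lambda)\le\lambda h(t)$ for $\lambda\ge1$. Since $1/(1+2a)\in[1/2,1)$,
$$s\,h(d/s)\le\Psi(s,d)\le s\sqrt{h(d/s)},\qquad \lambda\Psi(s,d)\le\Psi(\lambda s,d)\le\lambda^2\Psi(s,d). \tag{4}$$
We write $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$ for scalars and vectors.

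### A.1 Agreement trimming

For independent centered real variables, $\mathbb E|\sum_i\xi_i|^q\le2\sum_i\mathbb E|\xi_i|^q$ (von Bahr & Esseen, 1965). The same inequality holds for vectors, because $\|x\|^q$ is a fixed multiple of $\mathbb E|\langle x,\Gamma\rangle|^q$ for a standard Gaussian vector $\Gamma$.

Rescale so that $\|G\|=1$, and hence $g\le1$. Since $s\le N$, a small $c_1$ gives $m\le n\le N/2$. The blocks therefore contain at least $N/(4n)$ and $N/(4m)$ examples, respectively. With $\nu=4(n/s)^a$, every unit vector $v$ satisfies
$$\|\langle Y_i-G,v\rangle\|_{L^q}\le\nu,\qquad\|Y_i-G\|_{L^q}\le\nu\sqrt d,\qquad\|\langle Z_j-G,v\rangle\|_{L^q}\le4(m/s)^a. \tag{5}$$
Take $c_1$ small enough that $\nu\le1/32$.

**Lemma 7 (Filtering).** *Always $|I|\ge0.8n$. With probability at least $1-e^{-n/1250}$, every $J\subseteq I$ satisfies $\|Y_J\|^2\le|J|\Lambda$, where $\Lambda=C(n+\nu^2d)$.*

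*Proof.* The first claim follows from $\sum_i(1-w_i)\le0.1n$.

Put $R=1+100\nu\sqrt d$ and $\lambda=200(1+R/\sqrt n)$, and define
$$F=\sup_{\|v\|\le1}\sum_i\min\{1,|\langle v,Y_i\rangle|/\lambda\}.$$
By Eq. (5), $\Pr[\|Y_i\|>R]\le1/100$ and $\mathbb E|\langle v,Y_i\rangle|\le2$. Bound each term with $\|Y_i\|>R$ by one. Symmetrization and the contraction inequality, applied to the vectors $Y_i1\{\|Y_i\|\le R\}$, then give
$$\mathbb EF\le\frac n{100}+\frac{2n}\lambda+\frac{2R\sqrt n}\lambda=\frac n{50}.$$
Changing one block changes $F$ by at most one. By the bounded-differences inequality, $F\le n/25$ with probability at least $1-e^{-n/1250}$. Assume this event.

Fix $M\succeq0$ with trace one and draw $v\sim N(0,M)$. If $Y_i^\top MY_i>100\lambda^2$, then
$$\Pr\big[|\langle v,Y_i\rangle|\ge\sqrt{10}\,\lambda,\ \|v\|^2\le10\big]\ge0.74-0.1>\tfrac12.$$
For each $v$ with $\|v\|^2\le10$, at most $n/25$ indices satisfy $|\langle v,Y_i\rangle|\ge\sqrt{10}\lambda$. Thus at most $2n/25$ indices have $Y_i^\top MY_i>100\lambda^2$. The indicator of the remaining indices is feasible in Step 2 and gives $\sum_iw_iY_i^\top MY_i\le100n\lambda^2$.

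This expression is bilinear in $(w,M)$, so the minimax theorem bounds the optimum of Step 2 by $100n\lambda^2$. Consequently $\|\sum_{i\in I}Y_iY_i^\top\|\le200n\lambda^2\le\Lambda$. Cauchy–Schwarz finishes the proof. □

**Lemma 8 (Trimming along the true gradient).** *Let $\zeta_i=|\langle Y_i,G\rangle-1|$ and $M=n/(4k)$. Then*
$$\Pr\Big[\sum_i\min\{\zeta_i,M\}>n/4\Big]\le\exp\Big(-\frac{q-1}2k\log\frac{en}k\Big).$$

*Proof.* Put $x_i=\min\{\zeta_i/M,1\}$ and $\lambda=1+(q-1)\log(n/k)$. For $x\in[0,1]$ we have $e^{\lambda x}\le1+\lambda x+e^\lambda x^q$. Hence
$$\log\mathbb Ee^{\lambda\sum_ix_i}\le\frac{\lambda n\nu}M+e^\lambda n\Big(\frac\nu M\Big)^q=4\nu\lambda k+e(4\nu)^qk\le\frac{\lambda k}2.$$
Markov's inequality gives $\Pr[\sum_ix_i>k]\le e^{-\lambda k/2}$, and $\lambda\ge(q-1)\log(en/k)$. □

*Proof of Theorem 5(i).* Condition on blocks $Y_i$ for which the conclusion of Lemma 7 holds and $\sum_i\min\{\zeta_i,M\}\le n/4$. At most $k$ indices have $\zeta_i>M$. Choose a $k$-subset $J^*\subseteq I$ containing all such indices that lie in $I$. Then
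$$\langle Y_{I\setminus J^*},G\rangle\ge0.8n-k-n/4\ge0.45n. \tag{6}$$

Let $\eta=64(m/s)^a\sqrt{k\Lambda}$. Since $\Lambda\le C(n+d)$, Eq. (3) gives $\eta\le n/10$ when $c_1$ is small. For a fixed $k$-subset $J\subseteq I$, Eq. (5) implies
$$\Pr[|\langle Y_J,Z_j-G\rangle|>\eta]\le1/16.$$
The median score of $J$ is therefore within $\eta$ of $\langle Y_J,G\rangle$, except with probability $2^m16^{-m/2}=2^{-m}$. The union bound over all $J$ costs at most $(en/k)^k2^{-m}\le e^{-k\log(en/k)}$.

Outside this event, $\langle Y_{\widehat J},G\rangle\le\langle Y_{J^*},G\rangle+2\eta$. Equation (6) gives $\langle\widehat G,G\rangle\ge n/4$, while Lemma 7 gives $\|\widehat G\|\le\sqrt{n\Lambda}$. This is the claimed cosine. Adding the three failure probabilities and using $k\log(en/k)\le n$ proves the result.

For the variant in Remark 5, apply the median bound to the at most $n$ singletons. Each score has error at most $64(m/s)^a\sqrt\Lambda$. Summing $k$ scores replaces $\eta$ by $\sqrt k\,\eta$, and the rest of the proof is unchanged. □

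### A.2 Tuning and the upper bounds

*Proof of Theorem 5(ii).* For a small constant $c_2\le c_1$, set
$$n=\lfloor c_2s\rfloor,\qquad t=d/n,\qquad\varepsilon=h(t)^{1/(1+2a)},\qquad k=\Big\lfloor\frac{n\varepsilon}{10\log(e+t)}\Big\rfloor.$$
By Eq. (4), $n\varepsilon\asymp\Psi(s,d)$. Also $k\le n/10$.

We first show that $k=0$ forces $\Psi(s,d)\le C\log s$. If $t\le n^3$, this follows from $n\varepsilon<10\log(e+t)$. If $t>n^3$, then $n\varepsilon\le n\sqrt{h(t)}\le Cnt^{-1/3}\le C$. The hypothesis of part (ii), with a large enough constant, therefore gives $k\ge1$.

Now $n/k\asymp\log(e+t)/\varepsilon$. Since $1/(1+t)\le\varepsilon\le\sqrt{h(t)}$, we have $\log(en/k)\asymp\log(e+t)$. Thus $m\asymp k\log(en/k)\asymp n\varepsilon$, and
$$\frac{k(n+d)(m/s)^{2a}}{n^2}\le Cc_2^{2a}\,\frac{(1+t)h(t)}{\log(e+t)}\le2Cc_2^{2a}.$$
The last constant $C$ does not depend on $c_2$, so Eq. (3) holds for small $c_2$. Part (i) gives the probability and cosine bounds. Finally, $\binom nk\le e^{k\log(en/k)}\le e^{C\Psi(s,d)}$. □

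*Upper bounds in Theorems 1 and 2.* Apply Markov's inequality to the projection of the sample mean on $G/\|G\|$. The von Bahr–Esseen inequality bounds its failure probability by $2s^{1-q}$. For $q=2$, Chebyshev's inequality gives $1/s$.

If $\Psi(s,d)\le C\log s$, the bound $2s^{1-q}$ proves the upper bound in Theorem 1 for $s\ge s_0$. Otherwise Theorem 5(ii) does. □

### A.3 Reduction to unit signal

Let $\mathcal Q_d$ be the class of laws on $\mathbb R^d$ with
$$\|\mathbb EY\|\ge\tfrac12,\qquad\sup_{\|v\|=1}\|\langle Y,v\rangle\|_{L^q}\le5,\qquad\|Y\|_{L^q}\le5\sqrt d.$$
Put $\pi=(20g/\sigma)^{1/a}\le1$ and $\kappa=\sigma/(10\pi^{1/q})$. The *dilution* of $Y$ is $X=\kappa BY$, where $B\sim\mathrm{Bernoulli}(\pi)$ is independent of $Y$. We embed it in $\mathbb R^p$ by appending zeros. In the rest of the appendix,
$$n=\lceil2N\pi\rceil=\lceil2\cdot20^{1/a}s\rceil.$$

**Lemma 9 (Dilution).** *For $d'\le d$, dilution maps $\mathcal Q_{d'}$ into $\mathcal P$. An estimator with failure probability at most $\delta$ on $\mathcal P$ yields one that uses $n$ draws and has failure probability at most $2\delta$ on $\mathcal Q_{d'}$.*

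*Proof.* The uncentered $L^q$ norms of $\langle X,v\rangle$ and $X$ are at most $\sigma/2$ and $\sigma\sqrt d/2$. Centering at most doubles them. Also $\|\mathbb EX\|\ge\kappa\pi/2=g$.

The event $\sum_{i\le N}B_i\le n$ has probability at least $1/2$. Draw the labels conditionally on this event, fill the positions with $B_i=1$ using the $n$ available draws, and run the given estimator. Conditioning at most doubles its failure probability. □

Both lower bounds use the following observation. Suppose that, given the observations and any auxiliary labels, the unknown mean is Gaussian with center $z$. If $\langle\widehat G,z\rangle\le0$, then the conditional failure probability is at least $1/2$. An estimator's random seed is included among the observations throughout.

### A.4 The lower bound in Theorem 1

Let $D=\min\{d,n^3\}$ and $t=D/n$. We bound the failure probability from $n$ draws on $\mathcal Q_D$. Fix a sufficiently large constant $t_0$.

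**The case $t<t_0$.** Use the two laws $N(\pm1,1)$ on the first coordinate. A successful direction identifies the sign, so the worst-case failure probability is at least $\Phi(-\sqrt n)\ge e^{-Cn}$. Here either $d<t_0n$ or $n^2<t_0$. In both cases $n\le C[\log s+\Psi(s,d)]$, as required.

**Construction for $t\ge t_0$.** Set
$$\varepsilon=\Big(\frac{\log t}t\Big)^{1/(1+2a)},\qquad k=\Big\lceil\frac{1600n\varepsilon}{\log t}\Big\rceil,\qquad b=\frac{nD}{k(D+n)}\le\frac nk.$$
For large $t_0$,
$$\varepsilon\le\tfrac14,\qquad k\le\frac n2,\qquad n\le\frac D{100},\qquad\varepsilon^{2a}kD\ge1600n^2. \tag{7}$$
Draw $\mu\sim N(0,I_D/D)$, then draw $W_1,\dots,W_k$ independently from $N(\mu,I_D)$. Put $S_W=\sum_jW_j$ and
$$z_W=-\frac{(1-\varepsilon)(1+b)}{\varepsilon(D+k)}S_W.$$
Writing $\delta_x$ for a point mass, define
$$P_{\mu,W}=(1-\varepsilon)\Big[\frac D{D+k}N(\mu,I_D)+\frac1{D+k}\sum_{j=1}^k\delta_{W_j}\Big]+\varepsilon\,\delta_{z_W}.$$
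Its mean is
$$H=\frac{1-\varepsilon}{D+k}(D\mu-bS_W). \tag{8}$$

**Membership in the class.** A $D\times k$ standard Gaussian matrix has operator norm above $\sqrt D+\sqrt k+x$ with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001). Together with chi-square concentration, this shows that outside an event of probability $3e^{-cD}$,
$$0.9\le\|\mu\|\le2,\qquad\Big\|\sum_jW_jW_j^\top\Big\|\le4D.$$
On this event $\|S_W\|\le2\sqrt{kD}$, and the bracketed law has second-moment matrix at most $9I_D$. By Eq. (7),
$$\varepsilon^{1/q}\|z_W\|\le\frac{4n}{\varepsilon^a\sqrt{kD}}\le0.1,\qquad\frac{b\|S_W\|}D\le0.05.$$
The two $L^q$ conditions follow, and $\|H\|\ge0.75\cdot0.99\cdot0.85>1/2$. Hence $P_{\mu,W}\in\mathcal Q_D$.

**An uninformative sample.** Let $\mathcal E$ be the event that each atom $W_j$ is drawn exactly once and the other $n-k$ draws are Gaussian. Its probability does not depend on $(\mu,W)$, and
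$$\Pr[\mathcal E]=(1-\varepsilon)^n\frac{n!}{(n-k)!}\frac1{(D+k)^k}\Big(\frac D{D+k}\Big)^{n-k}\ge e^{-2\varepsilon n}\Big(\frac n{4eD}\Big)^k.$$
Condition on $\mathcal E$ and average over $W$. Given $\mu$, the observations $Y_1,\dots,Y_n$ are then i.i.d. $N(\mu,I_D)$. The set $J$ of positions occupied by atoms is a uniform $k$-subset, independent of $(\mu,Y_1,\dots,Y_n)$.

Let $S=\sum_iY_i$. Given the observations and $J$, the vector $\mu$ is Gaussian with mean $S/(D+n)$. By Eq. (8) and the choice of $b$, the vector $H$ is Gaussian with mean a positive multiple of
$$S-\frac nk\sum_{i\in J}Y_i.$$
If $J$ indexes the $k$ largest values of $\langle\widehat G,Y_i\rangle$, this vector has nonpositive inner product with $\widehat G$. That happens with conditional probability at least $(k/(en))^k$.

Since $k\ge n^2/D$, the failure probability averaged over $(\mu,W)$ is at least
$$\tfrac12e^{-2\varepsilon n}\Big(\frac k{4e^2D}\Big)^k\ge\tfrac12e^{-2\varepsilon n}(2et)^{-2k}\ge\tfrac12e^{-C(n\varepsilon+\log t)}.$$
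Here $C$ is independent of $t_0$, and $n\varepsilon+\log t\le D/t_0+\log D$. For large $t_0$, subtracting the probability $3e^{-cD}$ of leaving $\mathcal Q_D$ therefore loses at most a factor of two.

Finally, $\log t\le2\log n$ and $n\varepsilon\le\Psi(n,D)$. If $D=n^3$, Eq. (4) gives $\Psi(n,D)\le\sqrt{\log(1+n^2)}$. Otherwise $D=d$. Thus $n\varepsilon+\log t\le C[\log s+\Psi(s,d)]$, and Lemma 9 completes the proof. □

### A.5 The lower bound in Theorem 2

Now $q=2$ and $n=\lceil800s\rceil$. Choose the constant in the theorem so that $d\ge500n^3$. Let $\mathcal B$ consist of $b_0=\sqrt n,2b_0,4b_0,\dots$, ending at the first value that is at least $2n$. Then $\max\mathcal B\le4n$ and $\sum_{b\in\mathcal B}b\le8n$.

Draw $\mu\sim N(0,I_d/d)$. We use either $N(\mu,I_d)$ or one of the laws
$$(1-b^{-2})N(\mu,I_d)+b^{-2}N\big(-b\mu,(1-b^2/d)I_d\big),\qquad b\in\mathcal B. \tag{9}$$
The mixture has mean $(1-b^{-2}-b^{-1})\mu$ and second-moment matrix at most $I_d+2\mu\mu^\top$. All these laws lie in $\mathcal Q_d$ when $0.9\le\|\mu\|\le2$, which fails with probability at most $2e^{-cd}$.

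Let $P_0$ be the law of $n$ draws from $N(\mu,I_d)$, averaged over $\mu$. Let $P_{b,i}$ be the corresponding law for Eq. (9), conditioned on $i$ being the only draw from the second component. Let $Q$ be the law of $n$ independent standard Gaussian vectors.

**The laws are close.** Under $P_{b,i}$, the vector $Y_i$ is standard Gaussian. Given $Y_i$, the normalized sum $(n-1)^{-1/2}\sum_{j\ne i}Y_j$ has law $N(-\vartheta Y_i,(1+x)I_d)$, where
$$\vartheta=\frac{b\sqrt{n-1}}d,\qquad x=\frac{(n-1)(1-b^2/d)}d.$$
The remaining orthonormal contrasts among the $Y_j$, $j\neq i$, are standard Gaussian and independent of these two vectors under both $P_{b,i}$ and $Q$.

For univariate normal densities $\phi_{\text{mean},\text{variance}}$, completing the square gives
$$\int\frac{\phi_{0,1}^2}{\phi_{y,1+x}}=\frac{1+x}{\sqrt{1+2x}}\,e^{y^2/(1+2x)}\le e^{x^2/2+y^2}.$$
For a standard normal $\xi$ and $\vartheta^2\le1/4$, we have $\mathbb Ee^{\vartheta^2\xi^2}\le e^{2\vartheta^2}$. Multiplying over coordinates and using $b^2\ge n$ yields
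$$\chi^2(Q\|P_{b,i})\le e^{d(x^2/2+2\vartheta^2)}-1\le\frac{5b^2n}d\le\frac{b^2}{100n^2}. \tag{10}$$
The same calculation with $\vartheta=0$ and $x=n/d$ gives $\chi^2(Q\|P_0)\le1/500$. For any event $A$ and law $P$, Cauchy–Schwarz gives
$$Q(A)\le P(A)+\sqrt{P(A)\chi^2(Q\|P)}\le\tfrac32P(A)+\tfrac12\chi^2(Q\|P). \tag{11}$$

**Some scale is dangerous.** Put $w_i=\langle\widehat G,Y_i\rangle$ and $w=\sum_iw_i$. Define
$$A_0=\{w\le0\},\qquad A_{b,i}=\{w>0,\ w_i\ge w/b\},\qquad K_b=\sum_i1_{A_{b,i}}.$$
Under $P_0$, the posterior mean of $\mu$ is a positive multiple of $\sum_jY_j$. Under $P_{b,i}$, it is a positive multiple of
$$\sum_{j\ne i}Y_j-\frac b{1-b^2/d}Y_i.$$
Both posteriors are Gaussian. The conditional failure probability is therefore at least $1/2$ on $A_0$ under $P_0$, and on $A_{b,i}$ under $P_{b,i}$.

For every sample,
$$1\le1_{A_0}+K_{b_0}+4\sum_{b\in\mathcal B}K_b/b. \tag{12}$$
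To see this, suppose $w>0$ and $K_{b_0}=0$. The indices with $w_i\ge w/(2n)$ contribute at least $w/2$ to $w$. Each satisfies $w/b\le w_i<2w/b$ for some $b\in\mathcal B$, so $w/2\le2w\sum_bK_b/b$.

Take expectations in Eq. (12). Either $Q(A_0)\ge1/2$, or $\mathbb E_QK_b\ge b^2/(100n)$ for some $b$. Otherwise the right side would have expectation below $0.5+0.01+0.32$.

In the first case, Eq. (11) gives an average failure probability of at least $0.15$ for $N(\mu,I_d)$. In the second, Eqs. (10) and (11) give
$$\sum_iP_{b,i}(A_{b,i})\ge\frac{b^2}{300n}.$$
Each index is the sole draw from the second component with probability $b^{-2}(1-b^{-2})^{n-1}\ge1/(eb^2)$. The average failure probability for Eq. (9) is thus at least $1/(600en)$.

Subtracting $2e^{-cd}$ and applying Lemma 9 gives $\delta^*\ge c/s$. □

### A.6 Remaining proofs

*Proof of Corollary 3.* The quantity $\delta^*$ is nonincreasing in $N$. In the first range, Chebyshev's inequality gives the upper bound. Theorem 2, applied at $s\approx c'/\delta$ for a small constant $c'$, gives the lower bound.

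In the second range, Theorem 1 shows that $\Psi(s,d)\ge CL$ suffices. Conversely, suppose $\delta^*\le\delta$. Since $\delta$ is below a small constant, monotonicity forces $s\ge s_0$, and then $\log s+\Psi(s,d)\ge cL$. If $s\ge d$, we have $\log s\le C\Psi(s,d)$. If $s<d$, the condition $\delta\le d^{-C}$, with $C$ large, gives $\log s\le cL/2$. Either way, $\Psi(s,d)\ge c'L$.

It remains to invert $\Psi$. Let $s_L=L+(dL^2/\log(2+d/L))^{1/3}$. If $d\le L$, then $\Psi(s_L,d)\asymp s_L\asymp L$. If $d>L$, then $s_L^3\asymp dL^2/\log(2+d/L)$ and $\log(1+d/s_L)\asymp\log(2+d/L)$, so again $\Psi(s_L,d)\asymp L$. Equation (4) finishes the proof. □

*Proof of Proposition 4.* For parts (i) and (iii), dilute $N(\mu,I_d)$, with $\mu$ uniform on $\{\pm d^{-1/2}\}^d$. Condition on the labels, and let $r$ be the number equal to one. Then $\mathbb Er=N\pi\le Cs$.

(i) The null law is the dilution of $N(0,I_d)$. Given the labels, the chi-square divergence of the mixture from the null is
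$$\cosh(r/d)^d-1\le e^{r^2/(2d)}-1.$$
The total variation distance is therefore at most $r/\sqrt d$. Averaging over the labels proves the claim.

(iii) Let $S_j$ be the sum of the $j$th coordinates of the $r$ Gaussian draws. The coordinates of $\mu$ are independent under the posterior, with means $d^{-1/2}\tanh(S_j/\sqrt d)$ and variances at most $1/d$. Using $\tanh^2x\le\min\{1,x^2\}$,
$$\mathbb E[\cos^2\angle(\widehat G,G)\mid r]\le\min\{1,r/d+r^2/d^2\}+1/d\le(2r+1)/d.$$
Average over $r$ and use $\cos^2\le1$.

(ii) Choose the constant so that $n^2\le d$. Dilute $Y=\tau e_1+\sqrt{d-\tau^2}\,\omega$, where $\omega$ is uniform on the unit sphere of the other $d-1$ coordinates. Independently of $\omega$, let $\tau=-n$ with probability $n^{-2}$ and $\tau=1$ otherwise. This law is in $\mathcal Q_d$, its mean is a positive multiple of $e_1$, and $\|Y\|=\sqrt d$ always. The weights thus depend only on the dilution labels.

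With probability at least $1/2$, at most $n$ labels equal one. Let $w$ be the sum of their weights. If $w\le0$, the estimator fails whenever all these draws have $\tau=1$, which has probability at least $1/2$. Otherwise one of them has $w_i\ge w/n$. The estimator fails if that draw alone has $\tau=-n$, which has probability at least $1/(2n^2)$. □

*Proof of Corollary 6.* For part (i), the correction has norm at most $\|\Delta\|/2$, and its inner product with $G$ is at least $2\rho\|G\|\|\Delta\|$. This gives the first two inequalities. Smoothness then gives
$$\mathcal L(\theta+U)-\mathcal L(\theta)\le-\rho g\|\Delta\|+\tfrac98\beta\|\Delta\|^2\le0.$$

For part (ii), place the hard laws of Sections A.4 and A.5 in $\Delta^\perp$, and add the constant vector $\rho g\Delta/\|\Delta\|$ to every gradient. The resulting laws lie in $\mathcal P$ and have $0<\cos\angle(G,\Delta)\le\rho$.

Let $G'$ and $U'$ denote the projections of $G$ and $U$ on $\Delta^\perp$. If $\langle U,\Delta\rangle>0$ and $\langle G,U\rangle\le0$, then $\langle-U',G'\rangle>0$. A successful update therefore supplies a successful estimator for the original hard law, and the same lower bounds apply. □
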